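# Diagnostic checking of weak periodic vector autoregressive models with an arbitrarily long period

Claude

*Autonomous unpublished manuscript*

**Abstract.** Portmanteau tests for periodic vector autoregressive (PVAR) models with uncorrelated but dependent errors have been justified when the period $s$ is fixed and the number $N$ of cycles tends to infinity. We remove the restriction on the period, with the same moment order and mixing rate. The known weighted chi-squared approximation can fail when $s$ grows like an arbitrarily small power of $N$. We correct the residual autocorrelations by a term that is negligible for fixed $s$. The corrected autocorrelations are asymptotically normal, and a self-centred portmanteau statistic has a weighted chi-squared approximation with the usual weights, uniformly over all $s\ge1$. Linear constraints and local alternatives are covered, and a version of the results holds for bounded $N$. The resulting tests need no long-run covariance matrix and attain the optimal detection rate $\sqrt s/N$.

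## 1. Introduction

A periodic autoregression has separate coefficients for each of its $s$ seasons. A record of $N$ cycles contains $Ns$ observations, but only $N$ of them bear on a given season. For quarterly data it is natural to let $N$ grow with $s$ fixed. For ten years of daily river flows, where $s=365$ and $N=10$, it is not.

Portmanteau tests for periodic autoregressions with independent errors are due to McLeod (1994), Ursu and Duchesne (2009) and Duchesne and Lafaye de Micheaux (2013). Models whose errors are only uncorrelated are called weak. Their residual autocorrelations were studied by Francq, Roy and Zakoïan (2005), Francq and Raïssi (2007) and, for univariate periodic series, Boubacar Maïnassara and Ilmi Amir (2024). The closest work to ours is Boubacar Maïnassara and Ursu (2024), cited below as BMU. Under strong mixing and $4+2\kappa$ moments, they prove that the residual autocorrelations of a weak PVAR model are asymptotically normal, and that the portmanteau statistic converges to a weighted sum of chi-squared variables. Their global test requires an estimated long-run covariance matrix whose order is proportional to $s$.

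These results keep the period fixed, and related extensions do not cover a growing period. Random weighting (Zhu, 2016) and self-normalization (Boubacar Maïnassara and Saussereau, 2018) treat a fixed number of parameters. Shao (2011) and Xiao and Wu (2014) let the number of lags grow, but not the number of parameters. Dzikowski and Jentsch (2024) reduce the number of parameters by restrictions across seasons. Chang, He, Li and Lin (2026) give a white noise test valid in both fixed and growing dimension, for independent observations and without fitted coefficients. When $s$ grows, the coefficients are incidental parameters in the sense of Neyman and Scott (1948), and small seasonal biases accumulate.

Our aim is to extend Theorems 4.1–4.4 of BMU to an arbitrary period. Proposition 3.1 shows that this cannot be done for the usual statistic, even with the true eigenvalues. For a corrected statistic we prove the following.

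1. The normal and weighted chi-squared approximations hold as $N\to\infty$, with the covariance matrix of BMU and **no condition relating $s$ to $N$**. The fixed-period theorems are a special case.
2. With deterministic normalization, it suffices that $Ns\to\infty$ and that $N$ exceed a constant. For an unconstrained model of dimension $d$ and order $p$, a valid test exists with $4dp+2$ cycles.
3. The tests are consistent when the sum of the squared population residual autocorrelations is of larger order than $\sqrt s/N$. No test improves this rate.

Several ingredients are borrowed. Polynomials in moments are estimated as in Hoeffding (1948). Such estimators are used for testing by Canonne, Diakonikolas, Kane and Stewart (2018) and by Sturma, Drton and Leung (2024). Dereziński and Mahoney (2019) use determinants to cancel the bias of a matrix inverse. Diagonal terms are deleted as in Chen and Qin (2010) and Chang et al. (2026). The latter also use sign changes; our version, with finitely many groups, follows Canay, Romano and Shaikh (2017). The main technical step is an invariance principle for products of sample moments from adjacent parts of one strongly mixing series. These products need not be integrable.

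Section 2 gives the assumptions, and Section 3 constructs the corrected autocorrelations. The main results are in Section 4, followed by a conclusion. All proofs are in the Appendix.

## 2. Weak PVAR models and assumptions

The model to be checked for the $d$-dimensional process $(Y_t)$ is
$$
Y_{ns+\nu}=\sum_{k=1}^{p(\nu)}\Phi_k(\nu)Y_{ns+\nu-k}+\epsilon_{ns+\nu},\qquad \nu=1,\dots,s, \tag{1}
$$
where $p(\nu)\le p$. In each season the coefficients are either free or restricted to a known affine subspace. These subspaces belong to a fixed finite list, as is the case for zero restrictions. No relation between different seasons is assumed.

We examine $M\ge1$ lags, and we observe $Y_1,\dots,Y_{Ns}$ together with $p+M$ initial values. The integers $d,p,M$ are fixed. Limits are taken along sequences in which $N$, $s$ and the law of the process may all vary. We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm.

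The positive constants $c_0,C_0,\kappa$ and the nonincreasing sequence $\alpha_h\le1$ below do not vary along the sequence.

**(A0)** The $\epsilon_t$ are centred and uncorrelated, and $\operatorname{Var}(\epsilon_t)\succeq c_0I_d$.

**(A1)** $Y_t=\sum_{i\ge0}F_i(t)\epsilon_{t-i}$, where the $F_i$ are $s$-periodic, $F_0=I_d$ and $\|F_i(t)\|\le C_0e^{-c_0i}$.

**(A2)** The processes $(\epsilon_{t+s})_t$ and $(\epsilon_t)_t$ have the same law.

**(A3)** For all $t$, $E\|\epsilon_t\|^{4+2\kappa}\le C_0$, and the strong mixing coefficient between $\sigma(\epsilon_u,u\le t)$ and $\sigma(\epsilon_u,u\ge t+h)$ is at most $\alpha_h$. Moreover $\sum_{h\ge1}\alpha_h^{\kappa/(2+\kappa)}<\infty$.

The null hypothesis $H_0$ is that (1) holds with this noise and with the stated constraints. Any single model satisfying the assumptions of BMU satisfies (A0)–(A3). Since arbitrary sequences of models are allowed, our limit theorems are uniform over the class defined by the constants.

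## 3. Estimating the residual autocorrelations

### 3.1. Least squares residuals

For $t$ in season $\nu$, put
$$
S_t=(Y_t^\top,\dots,Y_{t-p-M}^\top)^\top,\qquad \Gamma(\nu)=ES_tS_t^\top,\qquad U_t=\operatorname{vech}\{S_tS_t^\top-\Gamma(\nu)\}.
$$
Let $\Gamma$ be any positive definite matrix of the same order. Treating it as the second moment matrix of $S_t$, fit the equation for $Y_{t-h}$ by least squares, for $h=0,\dots,M$. Under constraints, use generalized least squares with the unconstrained residual variance, as BMU do. Write the residual as $\Pi_hS_t$, where $\Pi_h$ depends on $\Gamma$, and define
$$
c_\nu(\Gamma)=\{\operatorname{vec}(\Pi_0\Gamma\Pi_h^\top)\}_{h=1}^M,\qquad \Sigma_h=\Pi_h\Gamma\Pi_h^\top,
$$
$$
f_\nu(\Gamma)=\{\operatorname{diag}(\Sigma_1,\dots,\Sigma_M)\otimes\Sigma_0\}^{-1/2}c_\nu(\Gamma).
$$
The standardized population residual autocorrelations form the vector $\rho=\{f_\nu(\Gamma(\nu))\}_{\nu\le s}\in\mathbb R^{sMd^2}$, which vanishes under $H_0$. Up to end effects, the usual global portmanteau statistic is
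$$
Q_M=N\sum_{\nu=1}^s\|f_\nu(\hat\Gamma(\nu))\|^2,\qquad \hat\Gamma(\nu)=N^{-1}\sum_{n=0}^{N-1}S_{ns+\nu}S_{ns+\nu}^\top .
$$

The function $c_\nu$ is built from sums, products and inverses of positive definite matrices. By Cramer's rule, each coordinate is a ratio of polynomials whose denominator is positive on the positive definite cone. Let $\delta_\nu$ be the vector of numerators. Then
$$
f_\nu(\Gamma)=A_\nu(\Gamma)\,\delta_\nu(\Gamma), \tag{2}
$$
where $A_\nu$ is smooth and invertible on that cone. Only finitely many pairs $(A_\nu,\delta_\nu)$ occur. Fix an integer $r\ge1$ bounding the degrees of the $\delta_\nu$.

Without constraints, one may take $r=2dp+1$. Indeed, if $\Omega_h$ is the block of $\Gamma$ corresponding to the regressors of $Y_{t-h}$, then $\det(\Omega_h)\Pi_h$ is a polynomial of degree at most $dp$. The lag $h$ part of $\delta_\nu$ is then
$$
\det(\Omega_0)\det(\Omega_h)\operatorname{vec}(\Pi_0\Gamma\Pi_h^\top).
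$$

Let $\dot\delta_\nu$ be the Jacobian of $\delta_\nu$ at $\Gamma(\nu)$, and put $g_t=A_\nu(\Gamma(\nu))\dot\delta_\nu U_t$. Define the matrix $\nabla$ by its blocks
$$
\nabla_{\nu\nu'}=\sum_{n\in\mathbb Z}E\,g_{ns+\nu}\,g_{\nu'}^\top ,
$$
and denote its eigenvalues by $\lambda_1,\dots,\lambda_{sMd^2}$. Under $H_0$, $g_t$ is the derivative of $f_\nu$ applied to $U_t$. Thus $\nabla$ is the matrix written $\nabla^{\mathrm U}(M)$ or $\nabla^{\mathrm R}(M)$ in BMU. For a fixed null model their theorems give
$$
\{\sqrt N f_\nu(\hat\Gamma(\nu))\}_{\nu\le s}\xrightarrow{d}\mathcal N(0,\nabla),\qquad Q_M\xrightarrow{d}\sum_l\lambda_lZ_l^2, \tag{3}
$$
with independent standard normal $Z_l$. This approximation to $Q_M$ does not extend to long periods.

**Proposition 3.1.** *Let $d=M=1$ and $p=0$, and let $N\to\infty$ with $s$ even.*

*(i) There is a bounded, 1-dependent martingale difference noise for which the probability that $Q_M$ exceeds any fixed quantile of $\sum_l\lambda_lZ_l^2$ tends to one whenever $s/N^2\to\infty$.*

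*(ii) Let $a>0$, $0<\kappa<a/(1+a)$ and $s\ge N^a$. There is a sequence of null models satisfying (A0)–(A3) for which the Kolmogorov distance between $Q_M$ and $\sum_l\lambda_lZ_l^2$ tends to one.*

### 3.2. Corrected residual autocorrelations

Replace each monomial $x_{a_1}\cdots x_{a_l}$ of $\delta_\nu$ by the average of $x^{(j_1)}_{a_1}\cdots x^{(j_l)}_{a_l}$ over distinct $j_1,\dots,j_l\in\{1,\dots,r\}$. This gives a polynomial $\tilde\delta_\nu(\Gamma_1,\dots,\Gamma_r)$ that is symmetric and affine in each argument, with $\tilde\delta_\nu(\Gamma,\dots,\Gamma)=\delta_\nu(\Gamma)$.

Fix an integer $K\ge1$. Set aside the first $N_0$ cycles, with $N_0$ specified below. From the rest, form $Kr$ consecutive *segments* of $L=\lfloor (N-N_0)/(Kr)\rfloor$ cycles. With $t_j=\{N_0+(j-1)L\}s$, put
$$
\hat\Gamma_j(\nu)=L^{-1}\sum_{n=0}^{L-1}S_{t_j+ns+\nu}S_{t_j+ns+\nu}^\top,\qquad j=1,\dots,Kr .
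$$
*Group* $i$ consists of segments $(i-1)r+1,\dots,ir$. Its vector of corrected autocorrelations, $D_i$, has blocks
$$
D_i(\nu)=\sqrt{rL}\;\hat W(\nu)\,\tilde\delta_\nu\big(\hat\Gamma_{(i-1)r+1}(\nu),\dots,\hat\Gamma_{ir}(\nu)\big). \tag{4}
$$
We consider two normalizations $\hat W(\nu)$, each with a deterministic target $W(\nu)$.

**(W1)** *Estimated normalization.* Here $N\to\infty$, $s$ is arbitrary, and $N_0=\lfloor\sqrt N\rfloor$. Let $\hat\Gamma_0(\nu)$ be the sample moment matrix of the first $N_0$ cycles. Put $\hat W(\nu)=A_\nu(\hat\Gamma_0(\nu))$ if this matrix is defined and has norm at most $\log N$, and $\hat W(\nu)=0$ otherwise. The target is $W(\nu)=A_\nu(\Gamma(\nu))$.

**(W2)** *Deterministic normalization.* Here $Ns\to\infty$, $N\ge Kr$ and $N_0=0$. The matrices $\hat W(\nu)=W(\nu)$ are given, and they and their inverses have norm at most $C_0$. The identity is one choice.

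Put $\mu=\{\sqrt{rL}\,W(\nu)\delta_\nu(\Gamma(\nu))\}_{\nu\le s}$. Let $V$ be the covariance matrix that $D_1$ would have if $\hat W$ were replaced by $W$ and the $r$ arrays $\{\hat\Gamma_j(\nu)\}_{\nu\le s}$ by independent copies.

## 4. Diagnostic checking for an arbitrary period

Throughout this section we assume (A0)–(A3) and either (W1) or (W2). For tight sequences of random vectors of fixed dimension, $X\approx X'$ means that the difference of their characteristic functions tends to zero pointwise. Equivalently, the bounded Lipschitz distance between their laws tends to zero.

### 4.1. Asymptotic distribution of the corrected autocorrelations

**Theorem 4.1.** *(i) The norms $\|V\|$ and $\|\nabla\|$ are bounded. Under (W1), $\|V-\nabla\|\to0$.*

*(ii) Under $H_0$, let $u=\{u(\nu)\}_{\nu\le s}$ be deterministic, with $\|u\|\le1$ and $\max_\nu\|u(\nu)\|^2/N\to0$. Then*
$$u^\top D_i\approx\mathcal N(0,u^\top Vu).$$
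*In particular, under (W1), $u^\top D_i\approx\mathcal N(0,u^\top\nabla u)$ uniformly over all periods and all unit vectors $u$.*

*(iii) For a fixed null model and under (W1),*
$$K^{-1/2}\sum_{i=1}^KD_i(\nu)=\sqrt Nf_\nu(\hat\Gamma(\nu))+o_P(1).$$

**Remark 4.1.** Taking $K=1$ and $s$ fixed recovers (3), with or without constraints. When $N$ is bounded, the condition on $u$ says that no single season dominates the contrast.

### 4.2. A modified portmanteau statistic

For $K\ge2$, define
$$
\mathcal Q=\sum_{\nu=1}^sq_\nu,\qquad q_\nu=\frac1{K-1}\sum_{i\ne i'}D_i(\nu)^\top D_{i'}(\nu).
$$
If $\bar D$ is the average of the $D_i$, then
$$
\mathcal Q=K\|\bar D\|^2-\frac1{K-1}\sum_{i=1}^K\|D_i-\bar D\|^2. \tag{5}
$$
In the setting of Theorem 4.1(iii), the first term is $Q_M+o_P(1)$. The second term centres it. We need one more assumption.

**(A4)** $\operatorname{tr}\nabla\ge c_0s$.

For a fixed model, this only excludes the case where the limit in (3) is zero.

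**Theorem 4.2.** *Assume also (A4).*

*(i) Under $H_0$ and (W1), whatever the behaviour of $s$,*
$$
\sup_{x\in\mathbb R}\Big|P(\mathcal Q\le x)-P\Big\{\sum_{l=1}^{sMd^2}\lambda_l\Big(Z_l^2-\frac{\chi^2_{K-1,l}}{K-1}\Big)\le x\Big\}\Big|\longrightarrow0, \tag{6}
$$
*where the $\chi^2_{K-1,l}$ are chi-squared with $K-1$ degrees of freedom, and all the variables are independent.*

*(ii) More generally, suppose that $N\|\rho\|^2=O(\sqrt s)$, under either normalization. Let $G_1,\dots,G_K$ be independent $\mathcal N(0,V)$ vectors. Then the Kolmogorov distance between $\mathcal Q$ and*
$$
\|G_1+\sqrt K\mu\|^2-\frac1{K-1}\sum_{i=2}^K\|G_i\|^2 \tag{7}
$$
*tends to zero. Under (W1), $V$ may be replaced by $\nabla$ and $\sqrt K\mu$ by $\sqrt N\rho$.*

**Remark 4.2.** The weights in (6) are those of (3), and the centring multiplies the variance by $K/(K-1)$. If, under (W1), $s\to\infty$ and $N\|\rho\|^2/(2\operatorname{tr}\nabla^2)^{1/2}\to\tau$, then
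$$\mathcal Q/(2\operatorname{tr}\nabla^2)^{1/2}\xrightarrow{d}\mathcal N\{\tau,K/(K-1)\}.$$
This follows from (7) and Lyapunov's theorem, since the $\lambda_l$ are bounded.

### 4.3. Critical values and power

Fix a level $\gamma\in(0,1)$. For $\eta\in\{-1,1\}^K$ with $\eta_1=1$, let $\mathcal Q(\eta)$ be the statistic computed from $\eta_1D_1,\dots,\eta_KD_K$. The *sign test* rejects when
$$2^{1-K}\#\{\eta:\mathcal Q(\eta)\ge\mathcal Q\}\le\gamma .$$
For a second test, divide $\{1,\dots,s\}$ into consecutive runs $I$ of length $b=\lfloor\sqrt s\rfloor$, the last possibly shorter. Put $\hat\sigma^2=\sum_I(\sum_{\nu\in I}q_\nu)^2$. The *normal test* rejects when $\mathcal Q>z_{1-\gamma}\hat\sigma$, where $z_{1-\gamma}$ is the standard normal quantile.

**Theorem 4.3.** *(i) Under $H_0$ and (A4), the rejection probability of the sign test tends to $2^{1-K}\lfloor2^{K-1}\gamma\rfloor$. If moreover $s\to\infty$, then $\mathcal Q/\hat\sigma\xrightarrow{d}\mathcal N(0,1)$.*

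*(ii) Suppose that $N\|\rho\|^2/\sqrt s\to\infty$. The power of the sign test tends to one if $2^{1-K}\le\gamma$. The power of the normal test tends to one if $N$ is bounded.*

**Remark 4.3.** Choose $K_0$ with $2^{1-K_0}\le\gamma$ and use (W2). Apply the sign test with $K=K_0$ if $N\ge K_0r$, and the normal test with $K=2$ otherwise. Along every sequence with $N\ge2r$ and $Ns\to\infty$, this procedure has asymptotic level at most $\gamma$ and is consistent at the rate in (ii). Without constraints, $2r=4dp+2$.

The rate in Theorem 4.3(ii) cannot be improved.

**Proposition 4.1.** *Consider the unconstrained model with $p(\nu)=p<M$. Let $s\ge s_0:=2p+M+2$, $N\ge1$ and $0<c\le1/2$. Suppose a test has level $\gamma$ when the $Y_t$ are independent $\mathcal N(0,I_d)$. Then its power is at most $\gamma+c$ against some Gaussian process with*
$$N\|\rho\|^2\ge c\sqrt s/(2s_0).$$
*This process satisfies (A0)–(A3) with constants that do not depend on $N$, $s$ or $c$.*

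## 5. Conclusion

After correction, the limit theory for residual autocorrelations of weak PVAR models holds for every period, with the moment order and mixing rate used for a fixed period. The associated tests attain the optimal detection rate. They apply even when there are too few cycles to estimate any coefficient consistently.

As in the theory of BMU, the series is centred and $d$, $p$ and $M$ are fixed. Our results are asymptotic. We have not studied finite-sample accuracy, which will depend on $K$ and on the normalization.

## Appendix: Proofs of the main results

### A.1. Preliminary lemmas

The constants $C$ and $c$ do not depend on $N$, $s$ or the model. We have $L\asymp N$ and $Ls\to\infty$. By passing to subsequences, we may therefore assume either that $L\to\infty$, or that $L$ is constant and $s\to\infty$.

Put $\alpha_h=1$ for $h\le0$. Let $\mathcal F_t$ be generated by $(\epsilon_u)_{u\le t}$ and by the auxiliary variables introduced below. These are independent of the noise, so the mixing bounds are unchanged.

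We use three known inequalities. Suppose that $X$ and $X'$ generate $\sigma$-fields with mixing coefficient at most $\alpha$. For real variables, Davydov (1968) gives
$$
|\operatorname{Cov}(X,X')|\le C\alpha^{\kappa/(2+\kappa)}\|X\|_{2+\kappa}\|X'\|_{2+\kappa}. \tag{8}
$$
For bounded variables in a separable Hilbert space, Dehling and Philipp (1982) give
$$
|E\langle X,X'\rangle-\langle EX,EX'\rangle|\le C\alpha\|X\|_\infty\|X'\|_\infty, \tag{9}
$$
with an absolute constant. Finally, if $T$ is a nonconstant polynomial of degree at most two in independent normal variables, Carbery and Wright (2001) give
$$
\sup_xP\{|T-x|\le\varepsilon(\operatorname{Var}T)^{1/2}\}\le C\sqrt\varepsilon . \tag{10}
$$

A real array $x=(x_\nu)_{\nu\le s}$ has *memory $m$ in segment $j$* if each $x_\nu$ is a function of the $\epsilon_t$ with
$$t_j+\nu-m\le t\le t_{j+1}-s+\nu.$$
It has *size at most $\lambda$* in segment $j$ if $x=\sum_{m\ge0}x^{[m]}$, where $x^{[m]}$ has memory $m$ in that segment and
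$$\sum_m(m+1)^3\|Ex^{[m]}x^{[m]\top}\|^{1/2}\le\lambda.$$
This implies $\|Exx^\top\|\le\lambda^2$. For arrays of vectors, these terms apply to each coordinate. Put
$$\xi_j(\nu)=L^{-1/2}\sum_{n=0}^{L-1}U_{t_j+ns+\nu}.$$

**Lemma A.1.** *(i) There is a fixed, even, summable function $\psi$ on $\mathbb Z$ such that $\|EU_tU_{t+h}^\top\|\le\psi(h)$.*

*(ii) For each integer $R\ge1$ there are centred functions $U^R_t$ of $\epsilon_{t-R},\dots,\epsilon_t$, bounded by a constant $C_R$, with the following property. Define $\xi_j^R$ from $U^R$ as above. Then $\xi_j$ and $\xi_j^R$ have size at most $C$, and $\xi_j-\xi^R_j$ has size at most $\varepsilon_R$, for a fixed sequence $\varepsilon_R\to0$.*

*Proof.* Expand $S_tS_t^\top$ by (A1). Let $U_t^{[m]}$ collect the centred terms in $\epsilon_{t-i}\epsilon_{t-i'}^\top$ with $\max(i,i')=m$. Then $U_t=\sum_mU_t^{[m]}$ and
$$\|U_t^{[m]}\|_{2+\kappa}\le u_m:=C(m+1)e^{-c_0m}.$$
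By (8), part (i) holds with $\psi(h)=C\sum_mu_m\alpha_{|h|-m}^{\kappa/(2+\kappa)}$.

Suppose a centred real sequence has covariances bounded by an even function $\phi(h)$. The array formed from it in the manner of $\xi_j$ has a covariance matrix whose absolute row sums, and hence whose norm, are at most $\sum_h\phi(h)$. For $U^{[m]}$ this bound is $C(m+1)u_m^2$. So $\xi_j$ has bounded size.

Let $U_t^R$ be the centred version of $\sum_{m\le R}U_t^{[m]}1\{\|U_t^{[m]}\|\le R\}$. The same bound holds for the $m$th components of $\xi_j^R$ and of $\xi_j-\xi_j^R$. For $m\le R$, the latter component also has covariance norm at most
$$
C\sum_h\min\big\{u_m^{2+\kappa}R^{-\kappa},\;u_m^2\alpha_{|h|-m}^{\kappa/(2+\kappa)}\big\}.
$$
Dominated convergence, first in $h$ and then in $m$, completes the proof. ∎

Write $\psi_s(h)=\sum_{n\in\mathbb Z}\psi(h+ns)$. Then
$$
\|\operatorname{Cov}\{\xi_j(\nu),\xi_j(\nu')\}\|\le\psi_s(\nu-\nu'),\qquad \sum_{\nu'=1}^s\psi_s(\nu-\nu')\le C. \tag{11}
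$$

An array $w$ is *known before segment $j$* if each $w_\nu$ is $\mathcal F_{t_j-s+\nu}$-measurable. We write $w\circ x=(w_\nu x_\nu)_\nu$. The next lemma takes the place of independence between segments.

**Lemma A.2.** *Let $w$ be known before segment $j$, and let $\tau>0$.*

*(i) If $x$ has memory $m$ in segment $j$ and $\max_\nu Ex_\nu^2\le\lambda^2$, then*
$$P(\|w\|\le1,\ \|w\circ x\|>\tau\lambda)\le C(m+1)/\tau.$$

*(ii) If $x$ has size at most $\lambda$ in segment $j$, then*
$$P(\|w\|\le1,\ |w^\top x|+\|w\circ x\|>\tau\lambda)\le C/\tau.$$

*Proof.* We may assume $\tau\ge1$. First let $x$ be as in (i). Split the seasons into two intervals of diameter at most $s/2$, and let $I$ be either one. The last time on which $w_I$ depends precedes the first time on which $x_I$ depends by at least $h=\lceil s/2\rceil-m$. Since $\alpha_k$ is nonincreasing and summable over $k\ge1$, we have $k\alpha_k\le C$. Treating $s\ge4m$ and $s<4m$ separately gives $s\alpha_h\le C(m+1)$.

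Put
$$\bar w=w_I1\{\|w_I\|\le1\},\qquad \bar x=x_I1\{\|x_I\|^2\le\tau s\lambda^2\}.$$
By Markov's inequality, $P(\bar x\ne x_I)\le1/\tau$. The vectors $(\bar w_\nu^2)$ and $(\bar x_\nu^2)$ have norms at most $1$ and $\tau s\lambda^2$. So (9) yields
$$
E\|\bar w\circ\bar x\|^2\le\lambda^2+C\alpha_h\tau s\lambda^2\le C(m+1)\tau\lambda^2 .
$$
Markov's inequality on each of the two intervals proves (i).

Suppose in addition that $\|Exx^\top\|\le\lambda^2$. Apply (9) to $\bar w\bar w^\top$ and $\bar x\bar x^\top$ with the trace inner product. Since $E\bar x\bar x^\top\preceq Ex_Ix_I^\top$, we get the same bound for $E(\bar w^\top\bar x)^2$. Hence the inequality in (i) also holds for $|w^\top x|$.

For (ii), apply these two inequalities to each $x^{[m]}$, with $\tau(m+1)^3/2$ in place of $\tau$, and sum the probabilities over $m$. ∎

The array $w\circ x$ is known before every later segment, so the lemma can be iterated. Let $x^1,\dots,x^l$ have sizes at most $\ell_1,\dots,\ell_l$ in distinct segments, and let $w$ be known before the first of them. Then, for $\ell_0>0$,
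$$
P\Big(\|w\|\le\ell_0,\ \Big|\sum_\nu w_\nu x^1_\nu\cdots x^l_\nu\Big|>\tau^l\ell_0\ell_1\cdots\ell_l\Big)\le Cl/\tau. \tag{12}
$$

We also need a central limit theorem with random weights. Its proof is a form of the Lindeberg method for mixing sequences; compare Rio (1995).

**Lemma A.3.** *Fix $R$. Let $F$ and $v_1,\dots,v_n$ be $\mathcal F_0$-measurable, with $|F|\le1$ and $\|v_t\|\le b_t$. Suppose that the $b_t$ are deterministic, $\sum_tb_t^2\le C$ and $b_*=\max_tb_t\to0$. Put*
$$x_t=v_t^\top U_t^R,\qquad c_{ut}=v_u^\top E(U^R_uU_t^{R\top})v_t,\qquad \sigma^2=\sum_{u,t}c_{ut}.$$
*Then $E\big[F\{\exp(\mathrm i\sum_tx_t)-\exp(-\sigma^2/2)\}\big]\to0$. The same holds with any other time origin.*

*Proof.* Constants may depend on $R$. Write $\bar\alpha_h=\alpha_{h-R}$ and $\omega_t=c_{tt}+2\sum_{u<t}c_{ut}$. By (9), $|c_{ut}|\le Cb_ub_t\bar\alpha_{|t-u|}$. Therefore $|\omega_t|\le Cb_tb_*$ and $\sum_t|\omega_t|\le C$. The variables
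$$
\Lambda_t=F\exp\Big(\mathrm i\sum_{u\le t}x_u-\tfrac12\sum_{u>t}\omega_u\Big)
$$
are bounded and $\mathcal F_t$-measurable, and $|\Lambda_t-\Lambda_{t-1}|\le Cb_t$. We must show that $E(\Lambda_n-\Lambda_0)\to0$. Taylor's formula gives
$$
E(\Lambda_n-\Lambda_0)=\sum_tE\big[\Lambda_{t-1}\{\mathrm ix_t+\tfrac12(\omega_t-x_t^2)\}\big]+O(b_*).
$$

In the term containing $\mathrm ix_t$, write $\Lambda_{t-1}=\Lambda_0+\sum_{u<t}(\Lambda_u-\Lambda_{u-1})$. Since $v_t$ is $\mathcal F_0$-measurable, (9) gives
$$|E\Lambda_0x_t|\le Cb_t\bar\alpha_t,\qquad |E(\Lambda_u-\Lambda_{u-1})x_t|\le Cb_ub_t\bar\alpha_{t-u}.$$
Fix integers $H$ and $H'$. The terms with $\Lambda_0$ sum to $O(b_*)$. The terms with $t-u>H$, including those in $\omega_t$, contribute at most $C\sum_{h>H}\bar\alpha_h$.

In the remaining terms, use $\Lambda_u-\Lambda_{u-1}=\mathrm i\Lambda_{u-1}x_u+O(b_ub_*)$. Then replace $\Lambda_{u-1}$ and $\Lambda_{t-1}$ by $\Lambda_{(u-H')_+}$. For fixed $H$ and $H'$, the total error is $O(b_*)$. What is left is bounded in modulus by
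$$
\sum_{0\le t-u\le H}\big|E\{\Lambda_{(u-H')_+}(x_ux_t-c_{ut})\}\big|\le C(H+1)(\bar\alpha_{H'}+H'b_*^2),
$$
where (9) is used for $u>H'$. Let $b_*\to0$, then $H'\to\infty$, and then $H\to\infty$. ∎

### A.2. An invariance principle

Let $\zeta_1,\dots,\zeta_{Kr}$ be independent centred Gaussian arrays, independent of the data. Each has the covariance matrix of $\xi_j$, which by (A2) does not depend on $j$.

Call polynomials $P_\nu$ in $Kr$ vector arguments *admissible* if they are affine in each argument, vanish at the origin, and have uniformly bounded coefficients. We abbreviate $P_\nu(\xi_1(\nu),\dots,\xi_{Kr}(\nu))$ to $P_\nu(\xi)$.

Two admissible monomials in $\zeta$ are uncorrelated unless they involve the same segments. In that case their covariance is a nonempty product of covariances of the type in (11). Hence admissible polynomials satisfy
$$
EP_\nu(\zeta)=0,\qquad|\operatorname{Cov}\{P_\nu(\zeta),P'_{\nu'}(\zeta)\}|\le C\psi_s(\nu-\nu'). \tag{13}
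$$

**Proposition A.1.** *Let $T(\xi)=\sum_\nu a_\nu P_\nu(\xi)$, where the $P_\nu$ are admissible and $a$ is deterministic with $\|a\|=O(1)$. Put $a_*=\max_\nu|a_\nu|$. Then $T(\xi)$ and $T(\zeta)$ are tight. Moreover:*

*(i) if $a_*^2/L\to0$, then $T(\xi)\approx T(\zeta)$;*

*(ii) if $a_*\to0$, then $T(\zeta)\approx\mathcal N\{0,\operatorname{Var}T(\zeta)\}$.*

*Proof.* Tightness follows from (12) and (13). For (i) we replace one argument at a time, as Rotar' (1979) does for independent variables.

**Step 1: truncation of the summands.** The difference $T(\xi)-T(\xi^R)$ is a bounded number of sums of the form (12), each with one factor of size at most $\varepsilon_R$. It therefore tends to zero in probability as $R\to\infty$, uniformly along the sequence.

Take the pairs $(\zeta_j,\zeta_j^R)$ independent and Gaussian, with the covariances of $(\xi_j,\xi_j^R)$. Conditioning successively on the segments gives $E\{T(\zeta)-T(\zeta^R)\}^2\le C\varepsilon_R^2$. So it suffices to prove (i) for fixed $R$. We omit the superscript in Steps 2 and 3.

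**Step 2: uniform integrability.** We claim that the variables $\|\xi_j(\nu)\|^2$ are uniformly integrable. If not, there are $\varepsilon>0$ and coordinates $X_k$ of such vectors with $EX_k^21\{|X_k|>k\}\ge\varepsilon$. Since $|X_k|\le C_R\sqrt L$, we have $L\to\infty$ along this sequence.

Extract a subsequence on which $EX_k^2\to v$. Lemma A.3 with deterministic weights gives $X_k\xrightarrow{d}\mathcal N(0,v)$. Convergence in law together with convergence of the second moments implies that $X_k^2$ is uniformly integrable, a contradiction.

**Step 3: replacement of one segment.** Let $T_j=T(\xi_1,\dots,\xi_j,\zeta_{j+1},\dots,\zeta_{Kr})$. Then
$$
T_j=T'+\sum_\nu a_\nu w_\nu^\top\xi_j(\nu),\qquad T_{j-1}=T'+\sum_\nu a_\nu w_\nu^\top\zeta_j(\nu).
$$
Here $T'$ is $\mathcal F_{t_j}$-measurable, $w$ is known before segment $j$, and $(T',w)$ is independent of $\zeta_j$. Also
$$
\|w_\nu\|\le C\prod_{l<j}(1+\|\xi_l(\nu)\|)\prod_{l>j}(1+\|\zeta_l(\nu)\|).
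$$

Let $w_\nu^H$ equal $w_\nu$ when all the norms on the right are at most $H$, and zero otherwise. Then $\|w_\nu-w_\nu^H\|$ is bounded by a sum of such products, in each of which one factor carries the indicator that its norm exceeds $H$. The second moment of that factor tends to zero uniformly as $H\to\infty$, by Step 2 or by normality.

Start from $a_\nu$ times the Gaussian factors, and apply Lemma A.2(i) to the other factors in increasing order of $l$. This shows that $\sum_\nu a_\nu^2\|w_\nu-w^H_\nu\|^2\to0$ in probability as $H\to\infty$, uniformly along the sequence. We may therefore replace $w$ by $w^H$, using Lemma A.2(ii) in $T_j$ and conditioning in $T_{j-1}$.

For fixed $H$, apply Lemma A.3 to segment $j$, with $F=e^{\mathrm iyT'}$ for real $y$, and with $v_t=yL^{-1/2}a_\nu w^H_\nu$ for $t$ in season $\nu$. Its conditions hold because $a_*^2/L\to0$. The two expectations it compares are the characteristic functions at $y$ of the modified $T_j$ and $T_{j-1}$. Thus $T_j\approx T_{j-1}$ for each $j$, which proves (i).

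**Step 4: Gaussian arrays.** By the diagram formula (Leonov and Shiryaev, 1959), a joint cumulant of $k$ monomials in centred Gaussian variables is a sum over the pairings of their factors that connect all $k$ monomials. Each pairing contributes the product of the paired covariances, and each contains a spanning tree.

Bound the covariances on the tree by (11) and the others by $C$. Use also
$$|a_{\nu_1}\cdots a_{\nu_k}|\le a_*^{k-2}(a_{\nu_1}^2+a_{\nu_2}^2)/2.$$
Root the tree at the vertex that carries the square, and sum from the leaves. The $k$th cumulant of $T(\zeta)$ is then at most $C_ka_*^{k-2}\|a\|^2$ in modulus. It tends to zero for $k\ge3$, which proves (ii). ∎

Step 4 applies to any independent centred Gaussian arrays whose covariance blocks are bounded by $C\psi_s(\nu-\nu')$.

### A.3. Proof of Theorem 4.1

**Step 1: the normalization.** By (A0) and (A1), the error in the linear prediction of $Y_t$ from any earlier values has variance at least $c_0I_d$. Taking successive Schur complements gives $\det\Gamma(\nu)\ge c_0^{d(p+M+1)}$. As the $\Gamma(\nu)$ are bounded, they lie in a fixed compact set of positive definite matrices. Hence $W(\nu)$ and $W(\nu)^{-1}$ are bounded, and (2) gives
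$$\|\mu\|^2\asymp N\|\rho\|^2.$$

Under (W1), Lemma A.1 gives $E\|\hat\Gamma_0(\nu)-\Gamma(\nu)\|^2\le C/N_0$. The functions $A_\nu$ are bounded and Lipschitz near the compact set, and $\|\hat W(\nu)\|\le\log N$. So, for large $N$,
$$
\max_\nu E\|\hat W(\nu)-W(\nu)\|^4\le C(\log N)^4/N_0\to0. \tag{14}
$$

**Step 2: expansion.** By symmetry, each partial Jacobian of $\tilde\delta_\nu$ at $(\Gamma(\nu),\dots,\Gamma(\nu))$ equals $\dot\delta_\nu/r$. Therefore
$$
D_i(\nu)=\hat W(\nu)W(\nu)^{-1}\{\mu(\nu)+B_{i,\nu}(\xi)\},
$$
$$
B_{i,\nu}(\xi)=r^{-1/2}\sum_{j\in\text{group }i}W(\nu)\dot\delta_\nu\xi_j(\nu)+L^{-1/2}P_{i,\nu}(\xi). \tag{15}
$$
The coordinates of $P_{i,\nu}$ are admissible, involve only group $i$, and have no linear terms. Write $B_i=(B_{i,\nu})_{\nu\le s}$.

With independent centred arguments, the covariance of $B_i$ depends only on their covariances. So the $B_i(\zeta)$ are independent, centred, and have covariance $V$. The two parts of (15) are uncorrelated when evaluated at $\zeta$. Calling their covariance matrices $V_1$ and $V_2$, we obtain from (13)
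$$
V=V_1+V_2,\qquad\|V_{\nu\nu'}\|\le C\psi_s(\nu-\nu'),\qquad\|V\|\le C,\qquad\|V_2\|\le C/L. \tag{16}
$$

**Step 3: the covariance matrix.** Lemma A.1 also gives $\|\nabla\|\le C$. Let $\nabla^L$ have blocks $\sum_{|n|<L}(1-|n|/L)Eg_{ns+\nu}g_{\nu'}^\top$. Then $V_1=\Theta\nabla^L\Theta^\top$, where $\Theta$ is block diagonal with blocks $W(\nu)A_\nu(\Gamma(\nu))^{-1}$. Under (W1), $\Theta=I$.

If $h=ns+\nu-\nu'$, then $|n|\le|h|+1$, and $|n|=|h|/s$ when $\nu=\nu'$. Bounding block row sums gives
$$
\|\nabla^L-\nabla\|\le C\sum_h\min\Big\{1,\frac{|h|+1}L\Big\}\psi(h),\qquad
\|\nabla^L_{\nu\nu}-\nabla_{\nu\nu}\|\le C\sum_h\min\Big\{1,\frac{|h|}{Ls}\Big\}\psi(h).
$$
The first bound and (16) prove (i). The second bound tends to zero under either normalization. So (A4) implies, eventually,
$$
\operatorname{tr}V\ge\operatorname{tr}V_1\ge cs,\qquad\operatorname{tr}V^2\ge\frac{(\operatorname{tr}V)^2}{sMd^2}\ge c's. \tag{17}
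$$

**Step 4: limit laws.** Under $H_0$ we have $\mu=0$, and (12) and (14) give $u^\top D_i=u^\top B_i(\xi)+o_P(1)$. Proposition A.1(i), with $a_\nu=\|u(\nu)\|$, gives $u^\top B_i(\xi)\approx u^\top B_i(\zeta)$. If $L\to\infty$, the last variable is Gaussian up to a term of variance $O(1/L)$. If $L$ is constant, then $a_*\to0$ and Proposition A.1(ii) applies. This proves (ii).

Both sides of (iii) equal $N^{-1/2}\sum_{n=0}^{N-1}g_{ns+\nu}+o_P(1)$. For the right side, this is the delta method. For the left side, it follows from (14), (15) and Lemma A.1(i), because only $o(N)$ cycles are omitted. ∎

### A.4. Proof of Theorem 4.2

For $i\ne i'$, the polynomial $B_{i,\nu}^\top B_{i',\nu}$ is admissible, because the groups are disjoint. For any $\mu$, (12) and (14) give
$$
D_i^\top D_{i'}=\{\mu+B_i(\xi)\}^\top\{\mu+B_{i'}(\xi)\}+o_P(\|\mu\|^2+\sqrt s). \tag{18}
$$
Indeed, replacing $\hat W$ by $W$ changes the terms of degree zero, one and two in $B$ by $o_P(\|\mu\|^2)$, $o_P(\|\mu\|)$ and $o_P(\sqrt s)$ respectively.

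Now let $\|\mu\|^2=O(\sqrt s)$. We claim that
$$
\{s^{-1/2}D_i^\top D_{i'}\}_{i<i'}\approx\{s^{-1/2}(\mu+G_i)^\top(\mu+G_{i'})\}_{i<i'}. \tag{19}
$$
After removal of the constant term, a linear combination of the leading terms in (18), divided by $\sqrt s$, has the form $T(\xi)$ with $a_\nu=(1+\|\mu(\nu)\|)/\sqrt s$. Here $\|a\|=O(1)$ and $a_*^2/L=O(s^{-1/2}L^{-1})\to0$. So $\xi$ may be replaced by $\zeta$. It remains to compare $B_i(\zeta)$ with $G_i$.

For independent centred vectors $X,X'$ of dimension $sMd^2$,
$$
E(X^\top X')^2\le Cs\|\operatorname{Var}X\|\,\|\operatorname{Var}X'\|,\qquad E(\mu^\top X)^2\le\|\mu\|^2\|\operatorname{Var}X\|. \tag{20}
$$
If $L\to\infty$, each of $B_i(\zeta)$ and $G_i$ can be written as an $\mathcal N(0,V_1)$ vector plus a centred vector with covariance $V_2$. The latter is negligible by (16) and (20).

If $s\to\infty$, the terms linear in $\mu$ are negligible by (20). Proposition A.1(ii) applies to the remaining terms on both sides, in view of (16). On both sides their covariance matrix is $s^{-1}\operatorname{tr}(V^2)I$. This proves (19).

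By (17), every fixed nontrivial linear combination of the right side of (19) has variance bounded away from zero. By (10), its subsequential limits have no atoms. For such combinations, (19) therefore holds in Kolmogorov distance.

Apply identity (5) to the vectors $\mu+G_i$, and make an orthogonal change of the index $i$ whose first row is $K^{-1/2}(1,\dots,1)$. This gives (7).

Under (W1), $\sqrt K\mu=\sqrt{KrL}\,\rho$ with $KrL/N\to1$. Also $\|V^{1/2}-\nabla^{1/2}\|\le\|V-\nabla\|^{1/2}\to0$. Construct the $\mathcal N(0,V)$ and $\mathcal N(0,\nabla)$ vectors from the same standard normal vectors. By (20), the two substitutions change the right side of (19) by $o_P(1)$. This completes (ii). Part (i) follows by taking $\rho=0$ and diagonalizing $\nabla$. ∎

### A.5. Proof of Theorem 4.3

**Step 1: level of the sign test.** Under $H_0$, each subsequential limit in (19) is invariant under multiplication of its $(i,i')$ entry by $\eta_i\eta_{i'}$. The difference between two of the $2^{K-1}$ values $\mathcal Q(\eta)/\sqrt s$ is a nontrivial linear combination of the entries. Hence ties have probability zero in the limit. The rank of $\mathcal Q$ among these values therefore converges to the uniform law, which gives the stated rejection probability.

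**Step 2: level of the normal test.** Assume $H_0$ and $s\to\infty$. Let $\Xi$ be the covariance matrix of the array
$$\Big\{(K-1)^{-1}\sum_{i\ne i'}B_{i,\nu}(\zeta)^\top B_{i',\nu}(\zeta)\Big\}_{\nu\le s}.$$
By (13), $|\Xi_{\nu\nu'}|\le C\psi_s(\nu-\nu')$. By (16) and (17), we may assume that
$$s^{-1}\sum_{\nu,\nu'}\Xi_{\nu\nu'}=\frac{2K}{K-1}\,\frac{\operatorname{tr}V^2}{s}\to v\in(0,\infty).$$
For deterministic $a$ with $\|a\|=O(1)$ and $a_*\to0$, Proposition A.1, (12) and (14) give
$$
\sum_\nu a_\nu q_\nu\approx\mathcal N(0,a^\top\Xi a). \tag{21}
$$
In particular $\mathcal Q/\sqrt s\xrightarrow{d}\mathcal N(0,v)$. It remains to show that $\hat\sigma^2/s\to v$ in probability.

Take independent standard normal variables $Z_I$, independent of the data, and put $a_\nu=Z_I/\sqrt s$ for $\nu\in I$. Then $\|a\|\to1$ and $a_*\to0$ in probability. There are at most $2s/b$ runs. Counting the pairs of seasons that lie in different runs gives
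$$
\Big|E\,a^\top\Xi a-s^{-1}\sum_{\nu,\nu'}\Xi_{\nu\nu'}\Big|\le C\sum_h\min(1,|h|/b)\psi(h)\to0 .
$$
As a quadratic form in $(Z_I)$, $a^\top\Xi a$ has a matrix of norm at most $Cb/s$ and order at most $2s/b$. Its variance is therefore $O(b/s)$, and $a^\top\Xi a\to v$ in probability.

Pass to a subsequence on which these three convergences are almost sure, and apply (21) conditionally on $(Z_I)$. This gives $\sum_\nu a_\nu q_\nu\xrightarrow{d}\mathcal N(0,v)$. Conditionally on the data, the same sum is $\mathcal N(0,\hat\sigma^2/s)$. Hence, for all real $y$,
$$E\exp\{-y^2\hat\sigma^2/(2s)\}\to\exp(-y^2v/2).$$
The continuity theorem for Laplace transforms gives $\hat\sigma^2/s\to v$ in probability.

**Step 3: power.** Suppose that $\|\mu\|^2/\sqrt s\to\infty$. By (12) and (18), for $i\neq i'$,
$$D_i^\top D_{i'}=\|\mu\|^2\{1+o_P(1)\}+O_P(\|\mu\|+\sqrt s)=\|\mu\|^2\{1+o_P(1)\}.$$
With probability tending to one, all these products are positive. Then $\mathcal Q$ is the unique largest of the $\mathcal Q(\eta)$, and the sign test rejects.

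If $N$ is bounded, then (W2) is in force and $\|\mu(\nu)\|\le C$. So $q_\nu=K\|\mu(\nu)\|^2+P_\nu(\xi)$ with $P_\nu$ admissible. Put $\hat\sigma_P^2=\sum_I\{\sum_{\nu\in I}P_\nu(\xi)\}^2$. With the random $a$ of Step 2, the sum $\sum_\nu a_\nu P_\nu(\xi)$ is tight by (12). It has the law of $Z\hat\sigma_P/\sqrt s$, with $Z$ standard normal and independent of $\hat\sigma_P$. Thus $\hat\sigma_P=O_P(\sqrt s)$, and
$$\hat\sigma\le C\sqrt b\,\|\mu\|+\hat\sigma_P=o_P(\|\mu\|^2).$$
Since $\mathcal Q=K\|\mu\|^2\{1+o_P(1)\}$, the normal test rejects with probability tending to one. ∎

### A.6. Proof of Proposition 3.1

Let $Y_t=\epsilon_t=\eta_tH_{\lceil t/2\rceil}^{1/2}$. Here the $\eta_t$ are independent symmetric signs, and the $H_j$ are positive, i.i.d. and independent of the signs. Put $m_k=EH_1^k$. The products $\epsilon_t\epsilon_{t-1}$ are uncorrelated. So $\nabla$ is diagonal, with entries $1$ in odd seasons and $m_2/m_1^2$ in even seasons. These entries are bounded in both examples below, and therefore
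$$\sum_l\lambda_lZ_l^2=\operatorname{tr}\nabla+O_P(\sqrt s).$$

Write $Q_M=\sum_\nu Q(\nu)$. Terms whose seasons are at cyclic distance greater than two are independent. If $H_1$ lies in a fixed compact subset of $(0,\infty)$, then $EQ(\nu)^2\le C$ by the fourth moment bound for sums of signs. In that case $Q_M=EQ_M+O_P(\sqrt s)$.

Averaging over the signs gives $EQ(\nu)=1$ in odd seasons when $s\ge4$. In even seasons it gives $EQ(\nu)=E(\overline{H^2}/\bar H^2)$, where the bars denote means of $N$ copies.

(i) Let $H_1$ equal $0.1$ with probability $0.8$, and $4.6$ otherwise. Then $m_1=1$, $m_2=4.24$ and $m_3=19.468$. A second order Taylor expansion of $y/x^2$ at $(1,m_2)$ gives
$$
E(\overline{H^2}/\bar H^2)=m_2+\frac{3m_2(m_2-1)-2(m_3-m_2)}N+O(N^{-3/2}).
$$
The numerator exceeds $10$. Thus $EQ_M-\operatorname{tr}\nabla\ge5s/N$ for large $N$, and this is of larger order than $\sqrt s$.

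BMU omit the first cycle from the lag one autocovariances. That convention multiplies each mean by $1-1/N$ and lowers the numerator by $m_2+1=5.24$, so the conclusion is unchanged.

(ii) Put $\tau=\sqrt{Ns}$. Let $H_1=\tau$ with probability $\tau^{-2-\kappa}$, and $H_1=1$ otherwise. Then $EH_1^{2+\kappa}\le2$, so (A0)–(A3) hold. With probability tending to one, every $H_j$ in the sample equals one. Hence $Q_M=s+O_P(\sqrt s)$. On the other hand,
$$\operatorname{tr}\nabla=s+\tfrac12s\tau^{-\kappa}\{1+o(1)\}.$$
Since $Ns\le s^{1+1/a}$ and $\kappa<a/(1+a)$, we have $\sqrt s\,\tau^{-\kappa}\to\infty$. The Kolmogorov distance therefore tends to one. ∎

### A.7. Proof of Proposition 4.1

We use the mixture method described in Ingster and Suslina (2003). At the start of each cycle, mark $k=\lfloor s/s_0\rfloor$ consecutive blocks of $p+2$ seasons. The last $p+M$ seasons lie outside these blocks, so the initial values will carry no information. Put $\theta^2=c/(N\sqrt s)$, which is less than $1/3$.

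Given signs $\eta_1,\dots,\eta_k$, consider the following Gaussian process. All coordinates of all the $Y_t$ are standard normal. In block $l$ of each cycle, the first coordinates of the first and last observations have correlation $\eta_l\theta$. All other correlations are zero.

This process satisfies (A0)–(A3) with fixed constants. Its autocovariances at lags $1,\dots,p$ vanish, so its population residuals are the $Y_t$ themselves. Since $p+1\le M$,
$$N\|\rho\|^2=Nk\theta^2\ge c\sqrt s/(2s_0).$$

Take the likelihood ratios, with respect to independence, of two standard bivariate normal laws with correlations $\theta_1$ and $\theta_2$. Under independence their product has mean $(1-\theta_1\theta_2)^{-1}$. So the chi-squared divergence of the uniform mixture over the signs from the null law satisfies
$$
1+\chi^2=\Big\{\frac{(1-\theta^2)^{-N}+(1+\theta^2)^{-N}}2\Big\}^k\le(1-N^2\theta^4)^{-k}\le e^{2kc^2/s}\le e^{c^2}.
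$$
The first inequality uses $\binom{N+j-1}{j}\le N^j$. The total variation distance is at most $\frac12(e^{c^2}-1)^{1/2}\le c$. The power, averaged over the signs, is thus at most $\gamma+c$, and so is the power for at least one choice of signs. ∎
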